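\documentclass{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\let\eps=\varepsilon
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}

\title{The L\'evy inequality for the quadratic variation of an arbitrary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the centered partial sums $S_k$ of the squared coordinates of a centered Gaussian vector, with no assumption on the covariance. The running quadratic variations of fractional Brownian motion are examples. We prove that $\pr(\max_k S_k\gs x)\ls \pr(S_n\gs x)/\pr(\chi_1^2>1)$ for all $x>0$, and that the constant cannot be improved even for independent coordinates. For the lower tail the corresponding inequality holds with the constant $4.32$, and with the optimal constant $2$ after integration in $x$. The lower-tail bounds extend to power variations of every order $r\gs1$.
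\end{abstract}

\maketitle

\section{Introduction}

Consider a centered Gaussian vector $X=(X_1,\ldots,X_n)$ with an arbitrary covariance matrix $\Sigma$, and put
\begin{equation}\label{S}
S_0=0,\qquad S_k=\sum_{j=1}^k\big(X_j^2-\E X_j^2\big),\quad 1\ls k\ls n.
\end{equation}
When the $X_j$ are normalized increments of a Gaussian process, $S_k$ is its centered running quadratic variation. Bounds for $\max_k|S_k|$, combined with Young integration, give rates of convergence for estimators of the Hurst index in equations driven by fractional Brownian motion (fBm); see Kubilius and Mishura \cite{KM} and, for rough equations, Leahy and Nilssen \cite{LN}.

In the proof of \cite[Theorem 5]{KM} the sum $S_n$ is diagonalized as $\sum_j\lambda_j(Z_j^2-1)$ with independent standard normal $Z_j$. The L\'evy--Ottaviani inequality is applied to these independent summands, and the resulting bound is used for the sums \eqref{S}. However, the change of basis preserves only the last sum. The sequence \eqref{S} itself has dependent increments and in general is not a martingale. This suggests a question: \emph{does the tail of $S_n$ nevertheless control the tail of $\max_k S_k$, whatever $\Sigma$ may be?}

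We show that it does, and at the same level. Let
\[
p_0=\pr(Z_1^2>1)=0.3173\ldots,\qquad 1/p_0=3.151\ldots
\]
Then for all $n$, $\Sigma$ and $x>0$
\begin{equation}\label{main}
\pr\Big(\max_{k\ls n}S_k\gs x\Big)\ls\frac1{p_0}\,\pr(S_n\gs x),\qquad
\pr\Big(\min_{k\ls n}S_k\ls -x\Big)\ls 4.32\,\pr(S_n\ls -x).
\end{equation}
The constant $1/p_0$ is already optimal for diagonal $\Sigma$, so in the upper tail arbitrary dependence costs nothing. In the lower tail the classical constant $2$ is valid, and optimal, after integration over the levels. We do not determine the best constant at a fixed level in the lower tail; it lies between $2$ and $4.32$.

The earlier results known to us either enlarge the level or restrict the covariance. Maximal inequalities derived from bounds on block sums \cite{MSS,KeM}, and bounds for suprema of Gaussian chaos (see \cite{AG} and the recent paper \cite{HS}), lose a constant factor in the level or in the exponent. In the tail probability this is an unbounded factor. The union bound keeps the level but loses a factor $n$. Milesis and Zheng \cite{MZ} prove $L^p$ maximal inequalities for general functions of Gaussian variables under a condition on the covariances. They also observe that in such generality the last sum may vanish while the maximum does not. Newman and Wright \cite{NW} extended Doob's inequality to associated summands and to demimartingales. Our Lemma \ref{doob} follows their argument, although \eqref{S} need not be a demimartingale (Remark \ref{demi}).

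The two halves of \eqref{main} have different proofs. For the upper tail we show that a weighted sum of chi-squares, conditioned to exceed any level, exceeds its conditional mean with probability at least $p_0$. The unconditioned case belongs to the extremal results of Bakirov and Sz\'ekely \cite{B,SB}, from which we borrow the idea of varying the weights. For the lower tail we use the fact that each increment of the running minimum is a monotone function of an even convex function of $X$.

Section 2 collects the tools: subsection 2.1 concerns convex functions of Gaussian vectors, and subsection 2.2 concerns sign changes. Section 3 proves maximal inequalities for sums of arbitrary even convex functions, including the second half of \eqref{main}. Section 4 proves the main result, the sharp upper bound. Section 5 returns to fBm.

\section{Preliminaries}

\subsection{Even convex functions of a Gaussian vector}

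Let $X$ be a centered Gaussian vector in $\mathbb R^d$. Denote by $\mathcal C$ the class of random variables $g(X)$, where $g\colon\mathbb R^d\to\mathbb R$ is even and convex. This class contains the constants and is closed under sums, finite maxima and multiplication by positive numbers. We use three known facts.

\begin{prop}\label{gauss}
Let $\xi,\eta\in\mathcal C$.

{\rm(a)} {\rm(Gaussian correlation inequality; Royen \cite{R}, see also \cite{LM}.)} For all real $x,y$
\[
\pr(\xi\ls x,\ \eta\ls y)\gs\pr(\xi\ls x)\,\pr(\eta\ls y).
\]

{\rm(b)} {\rm(Kwapie\'n \cite{Kw}.)} If $\xi$ is integrable, then $\pr(\xi\ls\E\xi)\gs1/2$.

{\rm(c)} {\rm(Pr\'ekopa \cite{Pr}.)} The function $x\mapsto\pr(\xi\ls x)$ is log-concave.
\end{prop}

By a limit passage, (a) also holds with $\eta<y$ in place of $\eta\ls y$. Thus conditioning on $\{\eta<y\}$ makes $\xi$ stochastically smaller, and so
\begin{equation}\label{cov}
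\E[\xi;\ \eta\gs y]\gs0\qquad\text{if }\ \xi,\eta\in\mathcal C\ \text{ and }\ \E\xi=0.
\end{equation}

\subsection{Sign changes and weighted sums of chi-squares}

The number of sign changes of a function $\phi$ is the supremum of those $r$ for which there are $y_0<\cdots<y_r$ with $\phi(y_{i-1})\phi(y_i)<0$ for all $i$. The next two statements are classical; see \cite{Ka} and \cite[Section 51]{Sa}, respectively.

\begin{prop}[Laguerre's rule of signs]\label{lag}
Let $\nu$ be a positive measure on $[0,\infty)$. Suppose that $\int e^{-sy}\phi(y)\,\nu(dy)$ converges absolutely for $s>0$ and is not identically zero. Then the number of its zeros in $(0,\infty)$, counted with multiplicity, is at most the number of sign changes of $\phi$.
\end{prop}

\begin{prop}[Steutel]\label{steutel}
Let $\varphi\colon(0,\infty)\to[0,1]$ be measurable, with $\int_0^1\varphi(u)u^{-1}du<\infty$. Then
\begin{equation}\label{st}
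s\mapsto\exp\bigg(-\int_0^\infty\Big(\frac1u-\frac1{u+s}\Big)\varphi(u)\,du\bigg)
\end{equation}
is the Laplace transform of a mixture of exponential distributions, possibly with an atom at zero.
\end{prop}

For $\mu>0$ let $K_\mu$ denote convolution with the exponential law of mean $\mu$:
\begin{equation}\label{K}
K_\mu\phi(y)=\frac1\mu\int_0^\infty e^{-z/\mu}\phi(y-z)\,dz,\qquad (K_\mu\phi)'=\frac{\phi-K_\mu\phi}{\mu}.
\end{equation}
Let $\phi$ be locally integrable and bounded near $-\infty$. Then $e^{y/\mu}K_\mu\phi(y)$ is the primitive of $\mu^{-1}e^{y/\mu}\phi(y)$ that vanishes at $-\infty$. Hence $K_\mu$ does not increase the number of sign changes.

Now let
\[
Q=\sum_{j=1}^N\lambda_jZ_j^2,
\]
where the $Z_j$ are independent standard normal variables and the weights $\lambda_j\gs0$ are not all zero. Denote the density of $Q$ by $f$, with $f=0$ on $(-\infty,0]$, and put
\[
F(y)=\pr(Q>y),\qquad \Pi(y)=\E(Q-y)_+=\int_y^\infty F(z)\,dz.
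\]
In polar coordinates $Q$ is the product of a $\chi^2_N$ variable and the independent variable $A=\sum_j\lambda_j\vartheta_j^2$, where $\vartheta$ is uniform on the unit sphere. Therefore
\begin{equation}\label{polar}
f(y)=c_N\,y^{N/2-1}\,\E\big[A^{-N/2}e^{-y/(2A)}\big],\qquad y>0.
\end{equation}
On the set where $y$ and all weights are positive, $f$, $F$ and $\Pi$ are smooth in $(\lambda,y)$ and real analytic in $y$. If $N\gs2$ and all weights are positive, then $f$ is bounded. Differentiation of $\E e^{-sQ}=\prod_j(1+2\lambda_js)^{-1/2}$ in $\lambda_j$ gives
\begin{equation}\label{dl}
\frac{\partial F}{\partial\lambda_j}=K_{2\lambda_j}f,\qquad \frac{\partial \Pi}{\partial\lambda_j}=K_{2\lambda_j}F.
\end{equation}
Note that applying $K_{2\lambda_j}$ to $f$, $F$ or $\Pi$ amounts to adding to $Q$ two more squares with the weight $\lambda_j$.

The factorization in the next proof is the one used by Simon \cite{Si} and Kwa\'snicki \cite{Kwa} in the study of bell-shaped densities.

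\begin{lem}\label{signs}
Let all weights be positive and let $m>0$.

{\rm(a)} The function $f-f(m)$ has at most one sign change on $(-\infty,m)$.

{\rm(b)} For $c>0$ and $\eps\gs0$, there are no five points $y_1<\cdots<y_5$ at which $f(y+m)-cF(y)-\eps$ has the signs $+,-,+,-,+$.
\end{lem}

\begin{proof}
Arrange the numbers $\beta_j=1/(2\lambda_j)$ in nondecreasing order. Then $\E e^{-sQ}$ has the form \eqref{st} with $\varphi(u)=\frac12\#\{j\colon\beta_j\ls u\}$. For each even $j<N$ subtract from $\varphi$ the indicator of $[\beta_j,\infty)$, which corresponds to the exponential law of mean $1/\beta_j$. The remainder takes values in $\{0,\frac12,1\}$, vanishes near zero and is at least $\frac12$ near infinity. By Proposition \ref{steutel} it corresponds to a mixture $W$ of exponential variables. There is no atom at zero, because $\E e^{-sW}\to0$ as $s\to\infty$. So $Q$ has the law of $W$ plus finitely many independent exponential variables, and $W$ has the density
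\[
w(y)={\bf 1}_{\{y>0\}}\int_{(0,\infty)} se^{-sy}\,\nu(ds)
\]
for some probability measure $\nu$.

(a) For each $\eps>0$ the function $w-\eps$ has at most two sign changes, and hence so does $f-\eps$. If (a) failed, there would be $y_1<y_2<m$ with $f(y_1)>f(m)>f(y_2)$. For $\eps$ strictly between $f(y_2)$ and $f(m)$, the function $f-\eps$ would have the signs $-,+,-,+$ at $0,y_1,y_2,m$, which is impossible.

(b) We first prove the assertion for $\Psi(y)=w(y+m)-c\,\pr(W>y)-\eps$. This function is negative on $(-\infty,-m]$ and decreasing on $(-m,0]$. If five points as in (b) existed, we would therefore have $y_3>0$. Increasing $\eps$ slightly, we may assume that $\eps>0$. Then $\Psi$ has the signs $+,-,+$ at $y_3,y_4,y_5$ and is negative near infinity, so it has three zeros in $(0,\infty)$. But on this half-line
\[
\Psi(y)=-\eps+\int_{(0,\infty)}\big(se^{-sm}-c\big)e^{-sy}\,\nu(ds).
\]
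This is the Laplace transform of a signed measure with at most two sign changes, since the atom at $s=0$ is negative and $\{s\colon se^{-sm}>c\}$ is an interval. This contradicts Proposition \ref{lag}.

Since $\Psi$ is negative near $-\infty$, it has at most four sign changes. The function in (b) is obtained from $\Psi$ by operators $K_\mu$, so it also has at most four sign changes. It is negative near $-\infty$ as well, and (b) follows.
\end{proof}

\section{The maximal inequalities for sums of even convex functions}

Throughout this section $Y_1,\ldots,Y_n\in\mathcal C$ are integrable with mean zero, and
\[
S_k=\sum_{j=1}^kY_j,\qquad M^+=\max_{0\ls k\ls n}S_k,\qquad M^-=\max_{0\ls k\ls n}(-S_k).
\]
This covers \eqref{S} and, more generally, $Y_j=|X_j|^r-\E|X_j|^r$ with $r\gs1$. We begin with an inequality of Doob's type.

\begin{lem}\label{doob}
For every $x>0$ we have $x\,\pr(M^+\gs x)\ls\E[S_n;\ M^+\gs x]$.
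\end{lem}

\begin{proof}
Let $\tau$ be the first $k$ with $S_k\gs x$, and $\tau=\infty$ if there is none. Since $\max_{k<j}S_k\in\mathcal C$, inequality \eqref{cov} gives
\[
\E[S_n-S_\tau;\ \tau\ls n]=\sum_{j=1}^n\E\Big[Y_j;\ \max_{k<j}S_k\gs x\Big]\gs0 .
\]
It remains to use $S_\tau\gs x$.
\end{proof}

\begin{rem}\label{demi}\rm
This argument does not work for the lower tail. Take $X_1=Z_1$, $X_2=L(Z_1+\theta Z_2)$ and $X_3=Z_2$ in \eqref{S}, with $\theta>0$. As $L\to\infty$, the event $\{\min(S_1,S_2)<0\}$ tends to
\[
\{|Z_1|<1\}\cup\{|Z_1+\theta Z_2|<(1+\theta^2)^{1/2}\}.
\]
Given $Z_2$, this union has probability $1-p_0+(2\pi e)^{-1/2}\theta|Z_2|+\mathcal O(\theta^2(1+Z_2^2))$. Since $\E(Z_2^2-1)|Z_2|>0$, we get $\E[Y_3;\ \min(S_1,S_2)<0]>0$ for small $\theta$ and large $L$. So a past downward crossing can give the next increment a positive mean. In particular, $(S_k)$ is not a demimartingale in the sense of \cite{NW}.
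\end{rem}

The obstruction disappears when one integrates over the level. Part (a) of the next theorem is the integrated one-sided L\'evy--Ottaviani inequality, with the same constant as for independent summands.

\begin{thm}\label{lower}
{\rm(a)} For all $x,s\gs0$
\[
\E(M^--x-s)_+\ls\frac{\E(-S_n-x)_+}{1-\max_{1\ls k\ls n}\pr(S_n-S_k>s)}\,.
\]

{\rm(b)} For all real $x$ we have $\E(M^--x)_+\ls2\,\E(-S_n-x)_+$.

{\rm(c)} For all $x>0$ we have $\pr(M^-\gs x)\ls4.32\,\pr(S_n\ls-x)$.
\end{thm}

\begin{proof}
(a) Denote the denominator by $q$. By Proposition \ref{gauss}(b), $q\gs1/2$. Put $b=x+s$ and
\[
U_k=\Big(\max_{0\ls j\ls k}(-S_j)-b\Big)_+,\qquad\text{so that}\quad U_0=0,\quad U_n=(M^--b)_+ .
\]
Then $U_k-U_{k-1}=(-D_k)_+$, where
\[
D_k=S_k+b+U_{k-1}=\max\Big\{S_k+b,\ \max_{0\ls j<k}(S_k-S_j)\Big\}.
\]
The last expression shows that $D_k\in\mathcal C$. Also $S_n-S_k\in\mathcal C$. Writing $(-D_k)_+=\int_0^\infty{\bf 1}_{\{D_k\ls-y\}}\,dy$ and applying Proposition \ref{gauss}(a), we obtain
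\begin{equation}\label{step}
\E\big[U_k-U_{k-1};\ S_n-S_k\ls s\big]\gs q\,\E(U_k-U_{k-1}).
\end{equation}
On the other hand, on every path
\begin{equation}\label{path}
\sum_{k=1}^n(U_k-U_{k-1}){\bf 1}_{\{S_n-S_k\ls s\}}\ls(-S_n-x)_+ .
\end{equation}
Indeed, suppose that the sum is nonzero, and let $k$ be the index of its last nonzero term. Then the sum is at most $U_k$, and $U_k=-S_k-b\ls-S_n+s-b$. Summing \eqref{step} over $k$ and using \eqref{path} proves (a).

(b) For $x\gs0$ take $s=0$ in (a). For $x<0$ use the case $x=0$ and the bound $\pr(S_n\ls0)\gs1/2$:
\[
\E(M^--x)_+=\E M^-+|x|\ls2\,\E(-S_n)_++2|x|\,\pr(S_n\ls0)\ls2\,\E(-S_n-x)_+ .
\]

(c) We pass from moments to tails by log-concavity, a device familiar from \cite{Pi,Be}. The function $G(y)=\pr(-S_n\gs y)$ is left-continuous, and it is log-concave by Proposition \ref{gauss}(c). Since $\pr(M^-\gs y)\gs G(y)$, part (b) gives for every $\delta>0$
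\begin{equation}\label{int}
\delta\,\pr(M^-\gs x)\ls\int_{x-\delta}^x\pr(M^-\gs y)\,dy\ls2\int_{x-\delta}^xG(y)\,dy+\int_x^\infty G(y)\,dy.
\end{equation}
If $G=0$ on $(x,\infty)$, divide by $\delta$ and let $\delta\downarrow0$ to get the bound $2G(x)$. Otherwise $\ln G$ has a supporting line at $x$, that is, $G(y)\ls G(x)e^{-\theta(y-x)}$ for all $y$. Here $\theta>0$, because $G(-\infty)=1$, while $G(x)<1$ since $\E S_n=0$. With $\delta=3/(4\theta)$, inequality \eqref{int} yields
\[
\pr(M^-\gs x)\ls\tfrac43\big(2e^{3/4}-1\big)G(x)\ls4.32\,G(x).
\]
\end{proof}

\begin{rem}\rm
Take independent standard normal $X_j$ in \eqref{S} and let $n\to\infty$. By Donsker's theorem and uniform integrability, $\E M^-/\E(-S_n)_+\to2$, so the constant in (b) is optimal. Also $\pr(M^-\gs1)\to1$ and $\pr(S_n\ls-1)\to1/2$, so the constant in (c) cannot be smaller than $2$.
\end{rem}

Time reversal turns Theorem \ref{lower} into two-sided bounds. The first of them is an $L^1$ maximal inequality, which fails for general martingales.

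\begin{cor}
We have $\E\max_k|S_k|\ls2\,\E|S_n|$ and
\[
\pr\Big(\max_k|S_k|\gs2x\Big)\ls9\,\pr(|S_n|\gs x),\qquad x>0.
\]
Consequently, for any centered Gaussian sequence $(X_j)$ and any $r\gs1$, the series $\sum_j(|X_j|^r-\E|X_j|^r)$ converges a.s.\ if and only if it converges in probability.
\end{cor}

\begin{proof}
Let $\widetilde M^-$ be the variable $M^-$ formed from $Y_n,\ldots,Y_1$. Then $M^+=S_n+\widetilde M^-$. By Theorem \ref{lower}(b), both $\E M^-$ and $\E M^+=\E\widetilde M^-$ are at most $2\,\E(-S_n)_+=\E|S_n|$. Further, $\max_k|S_k|\gs2x$ implies that one of $S_n$, $\widetilde M^-$, $M^-$ is at least $x$, and Theorem \ref{lower}(c) gives the second bound. Applying it to blocks of the series verifies the Cauchy criterion almost surely.
\end{proof}

\section{The sharp L\'evy inequality for sums of squares}

Lemma \ref{doob} bounds the quantiles of $M^+$ by the conditional tail means of $S_n$, as in the martingale theory of Blackwell and Dubins \cite{BD}. We therefore need to compare these means with the quantiles of $S_n$. We use the notation of subsection 2.2.

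\begin{thm}\label{tail}
For all weights $\lambda_j\gs0$, not all zero, and all $a\gs0$,
\[
\pr\big(Q>\E[Q\mid Q>a]\big)\gs p_0\,\pr(Q>a).
\]
\end{thm}

\begin{proof}
Put
\[
m=\frac{\Pi(a)}{F(a)},\qquad t=a+m=\E[Q\mid Q>a],\qquad \rho(\lambda,a)=\frac{F(t)}{F(a)}.
\]
The function $\rho$ is positive and continuous, and it does not change when $\lambda$ and $a$ are multiplied by the same positive number. We have to show that $\rho\gs p_0$.

\emph{Step 1. Equal weights.} If $Q=\chi^2_k$ with $k\gs2$, then $F$ is log-concave. Given $Q>a$, the variable $F(Q)/F(a)$ is uniform on $(0,1)$. Jensen's inequality yields $\ln\rho\gs-1$, and $e^{-1}>p_0$.

Let $Q=\chi^2_1$ and $h=f/F$. The function
\[
\frac1{h(y)}=\int_0^\infty\Big(\frac y{y+z}\Big)^{1/2}e^{-z/2}\,dz
\]
is concave on $(0,\infty)$. Hence $m=\E[1/h(Q)\mid Q>a]\ls1/h(t)$. Since $dt/da=mh(a)$, we get
\[
\frac{d}{da}\ln\rho=h(a)\big(1-mh(t)\big)\gs0,\qquad a>0.
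\]
At $a=0$ we have $\rho=p_0$. So the theorem holds whenever all nonzero weights are equal.

\emph{Step 2. Existence of a minimizer.} Fix $N$ and normalize the weights by $\lambda_1=\max_j\lambda_j=1$. Then $\vartheta_1^2\ls A\ls1$, and by \eqref{polar}
\[
-\frac{f'(y)}{f(y)}=\frac12\cdot\frac{\E[A^{-N/2-1}e^{-y/(2A)}]}{\E[A^{-N/2}e^{-y/(2A)}]}-\frac{N/2-1}{y}.
\]
Let $0<\delta<1/2$ and $y\gs1$. The expectation in the denominator is at least $\pr(\vartheta_1^2\gs1-\delta)\,e^{-y/(2-2\delta)}$. The event $\{A\ls1-2\delta\}$ contributes at most $C_Ne^{-(y-1)/(2-4\delta)}$ to the numerator. So the ratio of expectations lies between $1$ and $(1-2\delta)^{-1}+o(1)$ as $y\to\infty$, uniformly in $\lambda$. Thus $-f'/f\to1/2$ uniformly. It follows that $f/F\to1/2$, and then that $m\to2$ and $\rho\to e^{-1}$ as $a\to\infty$, all uniformly in $\lambda$.

Suppose that the theorem fails for this $N$. By compactness, $\rho$ attains its minimum $\rho_*<p_0$ at some point $(\lambda,a)$. By scale invariance this point is a minimizer without the normalization too. Discard the zero weights. By Step 1 we may label the others so that $\lambda_1>\lambda_2>0$. From now on $a,m,t$ are the fixed numbers belonging to this minimizer.

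\emph{Step 3. The case $a=0$.} Here $m=\E Q$ and $\rho(\lambda,0)=F(\sum_j\lambda_j)$. By \eqref{dl}, stationarity in $\lambda_1$ and $\lambda_2$ means that
\[
\int_0^\infty e^{-z/\mu}\big(f(m-z)-f(m)\big)\,dz=0\qquad\text{for }\mu=2\lambda_1\text{ and }\mu=2\lambda_2.
\]
This contradicts Proposition \ref{lag} and Lemma \ref{signs}(a). Hence $a>0$.

\emph{Step 4. Optimality conditions.} Set $c=\rho_*/m$ and
\[
\Gamma(y)=F(y+m)-c\,\Pi(y),\qquad \Phi(y)=-\Gamma'(y)=f(y+m)-cF(y),
\]
\[
J(\mu)=K_\mu\Phi(a),\qquad\mu>0.
\]
Note that
\begin{equation}\label{zero}
\int_a^\infty\Phi(y)\,dy=\Gamma(a)=F(t)-\rho_*F(a)=0.
\end{equation}
Fix $j\in\{1,2\}$ and write $\mu=2\lambda_j$. For small $u,v$ and for $y$ near $a$, let
\[
Q_{u,v}=Q+u+vZ_j^2,\qquad R(u,v,y)=\pr(Q_{u,v}>t)-\rho_*\frac{\E(Q_{u,v}-y)_+}{t-y}.
\]
The derivative of $\E[Q\mid Q>y]$ at $y=a$ is $mf(a)/F(a)>0$. So there is a smooth function $\alpha(u,v)$ with $\alpha(0,0)=a$ and $\E[Q_{u,v}\mid Q_{u,v}>\alpha]=t$. The last equality can be written as $\E(Q_{u,v}-\alpha)_+=(t-\alpha)\pr(Q_{u,v}>\alpha)$. It implies that $\partial_yR(u,v,\alpha)=0$ and that
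\[
R(u,v,\alpha(u,v))=\pr(Q_{u,v}>\alpha)\big(\rho(\lambda+ve_j,\alpha-u)-\rho_*\big)\gs0,
\]
with equality at $u=v=0$. Here $e_j$ is the $j$th coordinate vector.

Consequently, the gradient of $r(u,v)=R(u,v,a)$ vanishes at the origin. Choose a nonzero vector $(u_0,v_0)$ orthogonal to $\nabla\alpha(0,0)$. In this direction the second derivatives of $R(u,v,\alpha(u,v))$ and of $r$ at the origin coincide, so the latter is nonnegative.

Now $r(u,v)$ is the value at $a-u$ of the function $\Gamma$ formed with the weight $\lambda_j+v$ in place of $\lambda_j$, while $m$ and $c$ stay fixed. By \eqref{dl} and \eqref{K}, at the origin
\[
r_u=\Phi(a),\qquad r_v=J(\mu),\qquad r_{uu}=-\Phi'(a),\qquad r_{uv}=\frac{J(\mu)-\Phi(a)}{\mu}.
\]
To find $r_{vv}$, recall that $\partial\Gamma/\partial\lambda_j=-(K_{2\lambda_j}\Gamma)'$, and that $K_{2\lambda_j}\Gamma$ is the function $\Gamma$ of the form in which the $j$th square is replaced by three squares of the same weight. Applying \eqref{dl} to each of the three, we get
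\[
r_{vv}=-3(K_\mu^2\Phi)'(a)=\frac3\mu\big(K_\mu^2\Phi-K_\mu\Phi\big)(a)=3J'(\mu).
\]
Using the first-order conditions for $j=1,2$ and the second-order condition for $j=1$, we arrive at
\begin{gather}
\Phi(a)=J(2\lambda_1)=J(2\lambda_2)=0,\label{first}\\
-\Phi'(a)\,u_0^2+3J'(2\lambda_1)\,v_0^2\gs0\quad\text{for some }(u_0,v_0)\ne(0,0).\label{second}
\end{gather}

\emph{Step 5. Counting sign changes.} We show that $\Phi'(a)>0$ and $J'(2\lambda_1)<0$, which contradicts \eqref{second}.

The quantity $\mu J(\mu)$ is the Laplace transform of $z\mapsto\Phi(a-z)$ at the point $1/\mu$. By \eqref{first} and Proposition \ref{lag}, $\Phi$ has at least two sign changes on $(-\infty,a)$. Since $\Phi=-c$ on $(-\infty,-m]$, there are $y_1<y_2<a$ with $\Phi(y_1)>0>\Phi(y_2)$.

Next, $\Phi$ does not vanish identically on $(a,\infty)$. Otherwise it would vanish on $(0,\infty)$ by analyticity. Then $c=f(m)$ and $\Phi(y)=f(y+m)-f(m)$ for $y\ls0$, and Lemma \ref{signs}(a) would allow only one sign change. By \eqref{zero}, there is therefore a point $y_5>a$ with $\Phi(y_5)>0$.

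Assume that $\Phi'(a)\ls0$. For small $\eps\in(0,c)$, the function
\[
\Phi_\eps(y)=f(y+m)-(c-\eps)F(y)-\eps F(a)
\]
has the same signs as $\Phi$ at $y_1,y_2,y_5$. Moreover, $\Phi_\eps(a)=0$ and $\Phi_\eps'(a)=\Phi'(a)-\eps f(a)<0$. So it is positive at some $y_3\in(y_2,a)$ and negative at some $y_4\in(a,y_5)$. This contradicts Lemma \ref{signs}(b). Hence $\Phi'(a)>0$.

In particular, $\Phi$ is negative just to the left of $a$. If it had more than two sign changes on $(-\infty,a)$, it would take the signs $+,-,+,-$ there. Together with $\Phi(y_5)>0$, this is again excluded by Lemma \ref{signs}(b). So there are exactly two sign changes. By Proposition \ref{lag}, the points $2\lambda_2<2\lambda_1$ are the only zeros of $J$, and both are simple. Finally, $J(\mu)\to-c<0$ as $\mu\to\infty$, because $\Phi$ is bounded and equals $-c$ near $-\infty$. Thus $J'(2\lambda_1)<0$, and the proof is complete.
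\end{proof}

We can now prove the main result.

\begin{thm}\label{mainthm}
Let $X$ be any centered Gaussian vector and let $S_k$ be given by \eqref{S}. Then both inequalities \eqref{main} hold for every $x>0$. In particular,
\[
\pr\Big(\max_{k\ls n}|S_k|\gs x\Big)\ls4.32\,\pr(|S_n|\gs x).
\]
The constant $1/p_0$ in \eqref{main} cannot be decreased, even for vectors with independent coordinates.
\end{thm}

\begin{proof}
The second inequality in \eqref{main} is Theorem \ref{lower}(c). To prove the first, we may assume that the event $E=\{M^+\gs x\}$ has positive probability. The variable $Q=\sum_jX_j^2$ is a weighted sum of chi-squares whose weights are the eigenvalues of $\Sigma\ne0$. Choose $a\gs0$ with $\pr(Q>a)=\pr(E)$. Among all events of this probability, $\{Q>a\}$ maximizes the conditional mean of $Q$. Hence, by Lemma \ref{doob},
\[
x+\E Q\ls\E[Q\mid E]\ls\E[Q\mid Q>a].
\]
Theorem \ref{tail} now gives $\pr(S_n\gs x)=\pr(Q\gs x+\E Q)\gs p_0\,\pr(E)$.

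For optimality, let the coordinates be independent, with $X_1,\ldots,X_{n-1}$ standard normal and $X_n$ of variance $\sigma^2$. A nondegenerate centered random walk is a.s.\ unbounded above, so $\pr(\max_{k<n}S_k\gs1)$ is as close to $1$ as we wish for large $n$. For fixed $n$ and $\sigma\to\infty$ we have $\pr(S_n\gs1)\to p_0$.
\end{proof}

\begin{rem}\rm
Unlike the lower bound, the upper bound does not extend to all even convex functions, with any constant. To see this, replace the last summand in the example above by $\sigma\big((|Z|-L)_+-\E(|Z|-L)_+\big)$, where $Z$ is standard normal. Then $\lim_{\sigma\to\infty}\pr(S_n\gs1)\ls\pr(|Z|>L)$, which is arbitrarily small for large $L$.
\end{rem}

Let $\|\Sigma\|$ and $\|\Sigma\|_2$ denote the operator and Hilbert--Schmidt norms. Laurent and Massart \cite[Lemma 1]{LaM} proved that for $\Sigma\neq0$ and $x>0$
\begin{equation}\label{lm}
\pr\big(S_n\gs2\|\Sigma\|_2\sqrt x+2\|\Sigma\|x\big)\ls e^{-x},\qquad \pr\big(S_n\ls-2\|\Sigma\|_2\sqrt x\big)\ls e^{-x}.
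\end{equation}
Theorem \ref{mainthm} carries both bounds over to the maximum. In the first one even the factor $1/p_0$ can be dropped.

\begin{prop}\label{ville}
For $\Sigma\ne0$ and $x>0$, the sums \eqref{S} satisfy
\[
\pr\big(M^+\gs2\|\Sigma\|_2\sqrt x+2\|\Sigma\|x\big)\ls e^{-x},\qquad \pr\big(M^-\gs2\|\Sigma\|_2\sqrt x\big)\ls4.32\,e^{-x}.
\]
\end{prop}

\begin{proof}
The second bound follows from \eqref{lm} and \eqref{main}. For the first, let $0<\theta<1/(2\|\Sigma\|)$ and $L_k=e^{\theta S_k}/\E e^{\theta S_k}\in\mathcal C$. Under the measure $L_{k-1}\,d\pr$ the vector $X$ is again centered Gaussian, and $L_k/L_{k-1}-1\in\mathcal C$ has mean zero. By \eqref{cov} for this measure,
\[
\E\Big[L_k-L_{k-1};\ \max_{j<k}L_j\gs e^x\Big]\gs0.
\]
Summing as in Lemma \ref{doob}, we get $\pr(\max_kL_k\gs e^x)\ls e^{-x}$. Both norms of a principal submatrix are at most those of $\Sigma$. Hence the inequality $-z-\frac12\ln(1-2z)\ls z^2/(1-2z)$, $0\ls z<1/2$, gives
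\[
\ln\E e^{\theta S_k}\ls\frac{\theta^2\|\Sigma\|_2^2}{1-2\theta\|\Sigma\|},\qquad k\ls n.
\]
It remains to choose $1/\theta=2\|\Sigma\|+\|\Sigma\|_2/\sqrt x$.
\end{proof}

\section{The quadratic variations of fractional Brownian motion}

Let $B^H$ be an fBm on $[0,T]$ with $0<H<1$. Denote by $\Delta^{(i)}_{k,n}B^H$, $i=1,2$, its first- and second-order increments along the points $kT/n$. The centered running quadratic variations considered in \cite{KM} are
\[
W^{(i)}_n(t)=n^{2H-1}\sum_{k=1}^{[nt/T]-i+1}\Big(\big(\Delta^{(i)}_{k,n}B^H\big)^2-\E\big(\Delta^{(i)}_{k,n}B^H\big)^2\Big),\qquad t\in[0,T].
\]
Theorem \ref{mainthm} with $X_k=n^{H-1/2}\Delta^{(i)}_{k,n}B^H$ gives the following.

\begin{cor}\label{fbm}
For all $H\in(0,1)$, $n\gs2$, $x>0$ and $i=1,2$,
\begin{align*}
\pr\big(W^{(i)}_n(T)\gs x\big)&\ls\pr\Big(\sup_{t\ls T}W^{(i)}_n(t)\gs x\Big)\ls p_0^{-1}\,\pr\big(W^{(i)}_n(T)\gs x\big),\\
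\pr\big(W^{(i)}_n(T)\ls-x\big)&\ls\pr\Big(\inf_{t\ls T}W^{(i)}_n(t)\ls-x\Big)\ls4.32\,\pr\big(W^{(i)}_n(T)\ls-x\big).
\end{align*}
\end{cor}

Thus the uniform and the terminal deviation probabilities agree up to an absolute factor in the central, moderate and large deviation ranges alike. The same holds for nonuniform partitions and for any other centered Gaussian process, such as the fractional Ornstein--Uhlenbeck process simulated in \cite{KM}.

\begin{rem}\rm
Corollary \ref{fbm} supplies the step discussed in the Introduction. For the vector above, $|\E X_jX_k|\ls Cn^{-1}(1+|j-k|)^{2H-2i}$. If $i=2$, or if $i=1$ and $H<3/4$, this gives $\|\Sigma\|_2=\mathcal O(n^{-1/2})$ and $\|\Sigma\|=\mathcal O(n^{-1/2-\delta})$ for some $\delta>0$. Proposition \ref{ville} with $x=2\ln n$ and the Borel--Cantelli lemma then yield
\[
\sup_{t\ls T}\big|W_n^{(i)}(t)\big|=\mathcal O\big(n^{-1/2}\ln^{1/2}n\big)\quad\text{a.s.}
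\]
This is the rate stated in \cite[Theorem 5]{KM}. For the rate alone a union bound would suffice.

For $i=1$ and $H>3/4$ that rate does not hold. By Taqqu's theorem \cite{Ta}, $n^{2-2H}W^{(1)}_n$ converges weakly in the Skorokhod space to a positive multiple of the Rosenblatt process $\mathcal R$. Corollary \ref{fbm} remains valid in this range. Since its constants do not depend on $n$, the portmanteau theorem gives L\'evy inequalities for the limit: for all $x>0$,
\[
\pr\Big(\sup_{t\ls T}\mathcal R_t>x\Big)\ls p_0^{-1}\,\pr(\mathcal R_T\gs x),\qquad
\pr\Big(\inf_{t\ls T}\mathcal R_t<-x\Big)\ls4.32\,\pr(\mathcal R_T\ls-x).
\]
\end{rem}

\end{document}
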